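# Optimal Discrimination Among $M$ Pure States and the Quantum Memory of Dolinar-Type Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolinar's receiver reaches the Helstrom bound for two coherent waveforms while carrying only classical information through time. We ask how much quantum information a receiver must carry when there are $M$ waveforms and classical memory is free. The worst-case answer is exactly $M-1$ levels. Such a memory reproduces every finite-outcome measurement on $M$ pure states, even entangled ones. For coherent waveforms in one spatial mode, an ideal controllable $(M-1)$-level atom and one photon counter come arbitrarily close to the Helstrom bound, by switching between two control schedules at each count. With a uniform prior, all $M-1$ levels are necessary for pulse-position modulation (PPM) at every energy, and for phase-shift keying outside a discrete set of energies. Almost every single-mode constellation and prior requires more than $M-1-\sqrt{M/2}$ levels. For equiprobable orthogonal signals in parallel modes, the requirement jumps from $2$ to $M-1$ at an explicit energy. Finally, we determine the high-energy trade-off between memory and error for equiprobable PPM, to within one level.

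## I. Introduction

Consider $M$ known light pulses, one of which reaches a receiver. The smallest probability of misidentifying it is the Helstrom bound [1]. The measurement that attains this bound acts on the whole pulse, but the light arrives over time. A receiver must therefore keep some of its early part in quantum form, or else measure that part without spoiling the final decision.

For $M=2$ nothing quantum needs to be kept. Dolinar [2] attained the bound with a photon counter and a local oscillator that switches between two waveforms. Related results hold for two multipartite pure states [3], [4] and for binary projections on light [5]. Katz, Samorodnitsky and Kochman [6] explained the optimality of Dolinar's structure through the Bhattacharyya parameter and extended it to a wide class of objectives. They left open the case of more than two states.

For general $M$, Blume-Kohout, Croke and Zwolak [7] showed that a memory with $M$ levels suffices for product states, and that $MD$ levels suffice for matrix product states of bond dimension $D$. Da Silva, Guha and Dutton [8] turned this into an optical receiver based on a small quantum computer. Receivers without quantum memory attain the optimal error exponent [9]. However, Nakahira, Kato and Usuda [10] showed numerically that they miss the Helstrom bound for ternary phase-shift keying (PSK) in a range of energies. For PPM, Dolinar's conditional nulling receiver [11] has twice the Helstrom error at high energy, and adaptive receivers have been optimized numerically [12]. Savadatti et al. [13] certified a memory threshold for one two-round problem, in a model that has no separate classical memory.

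In this work we let classical memory be free and count the levels of the quantum memory. We show that $M-1$ levels always suffice (Theorem 1), so Dolinar's result is the case in which one level, meaning no quantum memory, is left. The structure of his receiver also extends (Theorem 2): an $(M-1)$-level atom takes the place of the local oscillator, and there are still one counter and two schedules. In particular, a two-level atom suffices for any three waveforms in one spatial mode.

The converse results show that in general no second level can be saved (Theorem 3). Equiprobable PPM needs exactly $M-1$ levels, as does equiprobable PSK outside a discrete set of energies. Almost every constellation and prior needs $M-O(\sqrt M)$ levels. The requirement is not determined by the inner products of the signals. Weak orthogonal signals in parallel modes have the same inner products as PPM, yet one qubit detects them optimally for every $M$.

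For PPM we also find the cost of a smaller memory (Theorem 4). As first the energy and then $M$ tend to infinity, the best receiver with $\theta M$ levels, $0\le\theta\le1$, has an error probability of

$$
\theta^2+2(1-\theta)^2+4\theta^2\ln\frac{1+\theta}{2\theta} \tag{1}
$$

times the Helstrom bound. This factor tends to $2$ as $\theta\to0$. In this limit, no receiver with $o(M)$ levels improves on conditional nulling.

## II. Mathematical Background

### A. Gram Matrices

The Gram matrix of $\psi_1,\dots,\psi_M$ has entries $\langle\psi_i|\psi_k\rangle$. We write $\circ$ and $\oslash$ for the entrywise product and quotient, $J$ for the all-ones matrix, and $e_j$ for the standard basis vectors. Taking tensor products of states multiplies their Gram matrices entrywise.

**Lemma 1.** *Let $\psi_1,\dots,\psi_M$ have Gram matrix $\sum_aN_a$, where $N_a$ is the Gram matrix of $\chi^a_1,\dots,\chi^a_M$. Then there is a quantum instrument with Kraus operators $K_a$ such that $K_a\psi_i=\chi_i^a$.*

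*Proof.* The map $\psi_i\mapsto\bigoplus_a\chi_i^a$ preserves inner products, so it extends to an isometry on the span. ∎

### B. The Helstrom Measurement

Throughout, the priors $\pi_i$ are positive and $p_H$ is the minimum error probability. We use the following known facts about linearly independent pure states with Gram matrix $G$ [1], [14]–[16].

The optimal measurement is unique on the span of the states, and it is given by an orthonormal basis $v_1,\dots,v_M$. Put $X_{ji}=\langle v_j|\psi_i\rangle$, so that $X^\dagger X=G$. With suitable phases, there is a positive diagonal matrix $W$ such that

$$
X=(WGW)^{1/2}W^{-1},\qquad \pi_i\propto \frac{W_{ii}^2}{\big((WGW)^{1/2}\big)_{ii}}. \tag{2}
$$

Conversely, every such $W$ gives the optimal measurement for the prior in (2). In particular, if $G^{1/2}$ has a constant diagonal, then $X=G^{1/2}$ for the uniform prior.

### C. Receivers with $d$ Levels

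**Definition 1.** A *$d$-level receiver* meets the systems $\mathcal H_1,\dots,\mathcal H_n$ in order. At each step it applies an arbitrary instrument to its memory and the current system. It keeps only a quantum memory $\mathbb C^d$ and an unlimited classical record. Each instrument, and the final measurement of the memory, may depend on the record.

Recording which Kraus operator acted can only help, so we assume one Kraus operator per outcome. For product inputs, a record $a$ then leaves an unnormalized memory vector under each hypothesis. The Gram matrices $N_a$ of these vectors have rank at most $d$, and they sum to the Gram matrix of the input received so far. For continuous records, sums are to be read as integrals.

## III. Pure States

We begin with achievability. The result covers every objective that depends on the outcome statistics, including error probability, mutual information and unambiguous discrimination.

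**Theorem 1.** *Let $M\ge2$, and let $\psi_1,\dots,\psi_M$ be pure states, possibly entangled, of finite-dimensional systems $\mathcal H_1\otimes\dots\otimes\mathcal H_n$. The statistics of any finite-outcome measurement on these states are reproduced exactly by an $(M-1)$-level receiver. Such a receiver also implements, on the span of the states, any instrument with finitely many Kraus operators of rank at most $M-1$.*

The proof uses the rank bound for extreme points due to Barvinok [17] and Pataki [18].

*Proof.* A measurement can be refined into rank-one elements, so it is enough to treat instruments. Let $Z_b\neq0$ be the Gram matrix of the outputs of the $b$th Kraus operator. It has rank at most $M-1$.

We maintain the following property. For each record, the joint vectors $\phi_i$ of the memory and the unread systems have Gram matrix $\sum_bw_bZ_b$ with $w_b\ge0$, and each $w_b$ sums to $1$ over the records. Initially every $w_b$ equals $1$.

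Fix a record. Consider the cone of pairs $(F,u)$, where $F\succeq0$ acts on the memory and the next system, $u_b\ge0$, and

$$
\big(\langle\phi_i|F\otimes I|\phi_k\rangle\big)_{i,k}=\sum_bu_bZ_b. \tag{3}
$$

This cone is closed, pointed and finite-dimensional. Hence its element $(I,w)$ is a finite sum of points on extreme rays.

Let $(F,u)$ be such a point. Let $r$ be the rank of $F$, let $s$ be the number of nonzero $u_b$, and let $\ell$ be the rank of the matrix (3). Hermitian perturbations supported on the range of $F$, together with perturbations of the nonzero $u_b$, form a real space of dimension $r^2+s$. On this space both sides of (3) are supported on the range of the matrix (3), so (3) imposes at most $\ell^2$ real conditions. Extremality allows only a one-dimensional space of solutions. Therefore

$$
r^2+s\le\ell^2+1 .
$$

If $s=0$, then $r\le1$. If $s=1$, then $r\le\ell\le M-1$. If $s\ge2$, then $r^2\le M^2-1$. In every case $F=K^\dagger K$ for an operator $K$ with values in $\mathbb C^{M-1}$. These operators form the next instrument, and they preserve the property. After the last system, Lemma 1 produces the label $b$ and the required output vectors. ∎

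Our converse results start from a restriction on what an optimal receiver may do early on. It is a Gram-matrix form of the principle that a local measurement must preserve the orthogonality of the vectors to be distinguished [19], applied here to the Helstrom basis.

**Lemma 2.** *Let linearly independent product states of two systems have Gram matrix $P\circ Q$, where $P$ belongs to the first system and $Q$ has no zero entries. Suppose that $d$-level receivers come arbitrarily close to $p_H$. Then there are at most $M$ nonzero diagonal matrices $D_a\succeq0$ with $\sum_aD_a=I$ such that each*

$$
N_a=(X^\dagger D_aX)\oslash Q \tag{4}
$$

*is positive semidefinite and has rank at most $d$.*

*Proof.* For $Z\succeq0$, let $\Phi(Z)$ be the maximum of $\sum_i\pi_i\langle z_i|\Pi_i|z_i\rangle$ over measurements $\{\Pi_i\}$, where $z_i=Z^{1/2}e_i$. This function is continuous and homogeneous of degree one. A receiver with memory Gram matrices $N_a$ succeeds with probability at most $\sum_a\Phi(N_a\circ Q)$.

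The set of pairs $(N,\Phi(N\circ Q))$ with $N\succeq0$, $\operatorname{rank}N\le d$ and $\operatorname{tr}N=M$ is compact, and so is its convex hull. Hence some finite family of positive semidefinite matrices of rank at most $d$ satisfies $\sum_aN_a=P$ and $\sum_a\Phi(N_a\circ Q)\ge1-p_H$. By Lemma 1, this family is realized by a receiver, which is then optimal.

Let $Z_{a,j}\succeq0$ be the Gram matrix associated with record $a$ and decision $j$. By uniqueness of the optimal measurement, $\sum_aZ_{a,j}=X^\dagger e_je_j^\dagger X$. This matrix has rank one, so each $Z_{a,j}$ is a nonnegative multiple of it. Summing over $j$ gives (4). Finally, Carathéodory's theorem for cones in $\mathbb R^M$ writes $I$ as a positive combination of at most $M$ of the $D_a$, and we rescale these. ∎

## IV. Coherent States: An $M$-ary Dolinar-Type Receiver

Let $s_1,\dots,s_M$ be piecewise continuous waveforms on $[0,T]$, distinct in $L^2$. Their coherent states are linearly independent and factor over disjoint time intervals. The Gram matrix of an interval has entries

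$$
(G_{[t,t']})_{ik}=\exp\int_t^{t'}\Gamma_{ik},\qquad
\Gamma_{ik}=\bar s_is_k-\tfrac12|s_i|^2-\tfrac12|s_k|^2 .
$$

For several spatial modes, $\Gamma$ is summed over the modes. This section concerns one spatial mode.

Theorem 1 applies to every finite partition of $[0,T]$, but it allows arbitrary instruments. We now give a receiver of a specific form. The light passes a $d$-level atom, with a controllable coupling matrix $L(t)$ and Hamiltonian $H(t)$, and then enters a photon counter. A unitary $U(t)$ is applied to the atom at each count. By the theory of cascaded systems [20], [21], the unnormalized atomic state under input $s$ obeys

$$
\dot x=-\Big(\mathrm iH+\tfrac12L^\dagger L+sL^\dagger+\tfrac12|s|^2\Big)x \quad\text{between counts}, \tag{5}
$$

$$
x\mapsto U(L+s)x\quad\text{at a count}. \tag{6}
$$

Its squared norm is the probability density of the count record. We call the triple $(L,H,U)$ a *schedule*. For $d=1$ the count rate is $|s+L|^2$, so $L$ is Dolinar's local oscillator.

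**Theorem 2.** *For any $M\ge2$ such waveforms in one spatial mode, any positive prior and any $\varepsilon>0$, there is a receiver (5)–(6) with $d=M-1$ and error probability at most $p_H+\varepsilon$. It uses two bounded, measurable schedules, fixed in advance, and switches between them at every count. Its decision depends only on the parity of the number of counts and on a final measurement of the atomic level.*

The schedules come from a local statement. The idea of solving for a coupling that produces a prescribed evolution is familiar from coherent quantum absorbers [22]. Put $\Lambda=\operatorname{diag}(s_1,\dots,s_M)$.

**Lemma 3.** *Let $m(t)$ and $\tilde m(t)$ be continuous, piecewise $C^1$ matrices of size $(M-1)\times M$ and full row rank. Put $R=m^\dagger m$ and $\tilde R=\tilde m^\dagger\tilde m$. Suppose that $R+\tilde R\succ0$ and that, for a bounded real function $\lambda$,*

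$$
\dot R=\Gamma\circ R-\lambda(R+\tilde R). \tag{7}
$$

*Then $\lambda\ge0$, and there is a bounded measurable schedule with two properties: $U(Lm+m\Lambda)=\sqrt\lambda\,\tilde m$, and the $i$th column of $\exp(\frac12\int_0^t\lambda)\,m(t)$ solves (5) with $s=s_i$.*

*Proof.* Let $z$ span the kernel of $m$. Then $z^\dagger\dot Rz=0$. Since

$$
\Gamma\circ R=\Lambda^\dagger R\Lambda-\tfrac12(\Lambda^\dagger\Lambda R+R\Lambda^\dagger\Lambda),
$$

equation (7) gives $\|m\Lambda z\|^2=\lambda\|\tilde mz\|^2$. As $\tilde mz\ne0$, we get $\lambda\ge0$, and we can choose measurably a unitary $U$ with $Um\Lambda z=\sqrt\lambda\,\tilde mz$. The matrix $\sqrt\lambda\,U^\dagger\tilde m-m\Lambda$ annihilates $z$, so it equals $Lm$ for some $L$. This gives the first property.

Next define

$$
V=\dot m+\tfrac\lambda2m+\tfrac12L^\dagger Lm+L^\dagger m\Lambda+\tfrac12m\Lambda^\dagger\Lambda .
$$

Using $(Lm+m\Lambda)^\dagger(Lm+m\Lambda)=\lambda\tilde R$, we find

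$$
m^\dagger V+V^\dagger m=\dot R+\lambda R+\lambda\tilde R-\Gamma\circ R=0 .
$$

Applying this to $z$ gives $Vz=0$, because $m^\dagger$ is injective. Thus $V=-\mathrm iHm$ for some $H$, and the same identity shows that $H$ is Hermitian. This gives the second property. The schedule is bounded because the right inverse $m^\dagger(mm^\dagger)^{-1}$ is continuous on $[0,T]$. ∎

*Proof of Theorem 2.* We first allow a little side information. For $0<\eta<1$, put

$$
P_t=\big((1-\eta)J+\eta I\big)\circ G_{[0,t]}\succ0 .
$$

The matrix $P_T$ describes the signals tensored with auxiliary states, so its Helstrom error is at most $p_H$. Let $X$ be its Helstrom matrix. For a Hermitian matrix $C$, put

$$
\Delta_t=(X^\dagger CX)\oslash G_{[t,T]} .
$$

Then $\dot P=\Gamma\circ P$ and $\dot\Delta=\Gamma\circ\Delta$.

The map $C\mapsto P_t^{-1/2}\Delta_tP_t^{-1/2}$ is a linear bijection of the Hermitian matrices, and it is piecewise $C^1$ in $t$. The Hermitian matrices with a repeated eigenvalue form a finite union of manifolds of codimension at least three [23]. Their preimages, as $t$ ranges over $[0,T]$, therefore form a null set. Choose $C$ outside this set and close to $\operatorname{diag}(M,M-1,\dots,1)$.

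The spectrum is now simple at all times. Hence there are continuous, piecewise $C^1$ functions $Y_t$ and $\beta_1>\dots>\beta_M$ with

$$
P_t=Y_t^\dagger Y_t,\qquad \Delta_t=Y_t^\dagger\operatorname{diag}(\beta_j(t))Y_t .
$$

Up to the phases of its rows, $Y_T$ is as close to $X$ as we wish.

Let $m_+$ be $\operatorname{diag}(\sqrt{\beta_1-\beta_j})\,Y_t$ with its first row deleted. Let $m_-$ be $\operatorname{diag}(\sqrt{\beta_j-\beta_M})\,Y_t$ with its last row deleted. Their Gram matrices are

$$
R_+=\beta_1P-\Delta,\qquad R_-=\Delta-\beta_MP,\qquad R_++R_-=(\beta_1-\beta_M)P .
$$

Thus $(m_+,m_-)$ satisfies (7) with $\lambda=-\dot\beta_1/(\beta_1-\beta_M)$, and $(m_-,m_+)$ satisfies it with $\lambda=\dot\beta_M/(\beta_1-\beta_M)$. Lemma 3 supplies the two schedules.

Suppose for the moment that under hypothesis $i$ we start from the unit vector

$$
(\beta_1(0)-\beta_M(0))^{-1/2}\big(m_+(0)e_i\oplus m_-(0)e_i\big), \tag{8}
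$$

and select the first schedule by measuring the direct summand. By Lemma 3, the atomic state on every record is $m_\pm(t)e_i$ times a scalar that does not depend on $i$. The sign flips at each count. The final Gram matrix, summed over records, is therefore $w_+R_+(T)+w_-R_-(T)$ for some $w_\pm\ge0$.

By (5) and (6), the Gram matrix $N$ summed over records obeys $\dot N=\Gamma\circ N$. It starts at $P_0$, so it ends at $P_T$. Consequently $w_+(\beta_1-\beta_j)+w_-(\beta_j-\beta_M)=1$ at time $T$, for every $j$. We measure the atomic level and decide on the original index $j$ of the corresponding row. Under hypothesis $i$, this has probability $|(Y_T)_{ji}|^2$. The error is at most $p_H+\varepsilon/2$ for a suitable $C$.

Finally, the vectors (8) have pairwise inner products $1-\eta$. Starting from the first of them under every hypothesis changes the error by at most their trace distance, which is at most $\sqrt{2\eta}$. We choose $\eta$ so that this is at most $\varepsilon/2$, and fix the better of the two initial schedules. ∎

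The construction shows where a level is saved. At the end, the parity of the count rules out one hypothesis and the atom decides among the other $M-1$. For $M=2$, the parity is the whole decision.

## V. Coherent States: Memory Requirements

For each finite partition of $[0,T]$, take the infimum of the error probability over $d$-level receivers. Let $p_d$ be the supremum of these values over partitions, and put

$$
d^*=\min\{d:\ p_d=p_H\}.
$$

Any device that holds at most $d$ levels at every instant has error at least $p_d$. Light held in a delay line counts as memory. Thus, for $d<d^*$, all such devices stay a fixed distance from the Helstrom bound. Theorem 1 gives $d^*\le M-1$.

We consider three kinds of signals, where $E>0$ is the mean photon number.

- **PPM.** The interval is divided into $M$ consecutive slots. Signal $i$ has a pulse of energy $E$ in slot $i$ and vacuum elsewhere.
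- **Single-mode constellations.** Here $s_i(t)=\alpha_iu(t)$, with distinct $\alpha_i\in\mathbb C$ and a common pulse $u$ of unit energy. For PSK, the $\alpha_i$ are $\sqrt E$ times the $M$th roots of unity.
- **Parallel orthogonal signals.** There are $M$ spatial modes. Signal $i$ has constant amplitude and energy $E$ in mode $i$, and vacuum in the others.

**Theorem 3.** *Let $M\ge3$.*

1. *For PPM with a uniform prior, $d^*=M-1$ for every $E>0$.*
2. *For PSK with a uniform prior, $d^*=M-1$ for all $E>0$ outside a set with finitely many points in each bounded interval.*
3. *Let $h$ be the least positive integer with $h(2h+1)\ge M-1$. For Lebesgue-almost every pair of a single-mode constellation and a prior,*
$$
d^*\ge M-h>M-1-\sqrt{M/2}.
$$
4. *For parallel orthogonal signals with a uniform prior,*
$$
d^*=\begin{cases}2,&E\le E_M,\\ M-1,&E>E_M,\end{cases}
\qquad E_M=\ln\frac{2\sqrt M+2}{\sqrt M+2}.
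$$

Parts 2 and 3 are proved in Appendix A, and part 4 in Appendix B.

*Proof of part 1.* Put $\kappa=e^{-E/2}$. Then $G=(1-\kappa^2)I+\kappa^2J$, and for some $b,\rho>0$,

$$
X=G^{1/2}=b(\rho I+J),\qquad X^{-1}\propto(\rho+M)I-J,\qquad e^{-E}=\frac{2\rho+M}{\rho^2+2\rho+M}. \tag{9}
$$

Suppose that $p_d=p_H$, and apply Lemma 2 just before the last slot. For $i,k<M$ we have $Q_{ik}=1$ and $Q_{iM}=\kappa$. Take any pair $(D,N)$ from the lemma and put $y_i=D^{1/2}Xe_i$. Since $N\succeq0$, the Cauchy–Schwarz inequality gives

$$
|\langle y|y_M\rangle|\le\kappa\|y\|\,\|y_M\|\qquad\text{for all }y\in\operatorname{span}(y_1,\dots,y_{M-1}).
$$

As $y_M\ne0$ and $\kappa<1$, the vector $y_M$ lies outside this span.

If some $D_{jj}$ were zero, we would have $\sum_i(X^{-1})_{ij}y_i=D^{1/2}e_j=0$ with $(X^{-1})_{Mj}\ne0$, a contradiction. Hence $D\succ0$. The leading $(M-1)\times(M-1)$ block of $N$ equals that of $XDX$, so it is nonsingular. Thus $d\ge M-1$. ∎

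We next quantify the loss for PPM. By (9), $p_H=(M-1)b^2\sim\frac{M-1}4e^{-2E}$ as $E\to\infty$. For $d\ge0$, define

$$
S(M,d)=\sum_{k=1}^{M-1}\frac{k^2}{k+\min(k,d)} .
$$

**Theorem 4.** *For PPM with a uniform prior and fixed $M\ge2$, $d\ge1$,*

$$
S(M,d)\le\liminf_{E\to\infty}Me^{2E}p_d\le\limsup_{E\to\infty}Me^{2E}p_d\le S(M,d-1).
$$

The Helstrom value is $S(M,M-1)=M(M-1)/4$. Every $d\le M-2$ therefore loses a constant factor at high energy. If $d/M\to\theta$, then both bounds, divided by the Helstrom value, are Riemann sums converging to

$$
4\Big(\int_0^\theta\frac x2\,dx+\int_\theta^1\frac{x^2}{x+\theta}\,dx\Big),
$$

which equals (1).

The upper bound is proved in Appendix C. The lower bound combines the Bhattacharyya inequality used in [6] with the fact that a $d$-level memory can reliably identify at most $d$ candidates.

*Proof of the lower bound.* Consider a $d$-level receiver for the partition into slots. Let $p(l|i)$ be the probability of deciding $l$ under hypothesis $i$. We may assume that $\sum_{l\ne i}p(l|i)\le M^2\kappa^4$, where the sum is over all ordered pairs, since otherwise there is nothing to prove. Implied constants depend only on $M$ and $d$.

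Fix $k<M$ and put $j=k+1$. After slot $k$, a record $a$ leaves a memory vector $m_i^a$ under hypothesis $i\le k$, and a common vector $f^a$ under all later hypotheses. These satisfy

$$
\sum_a\|m_i^a\|^2=\sum_a\|f^a\|^2=1,\qquad\sum_a\langle m_i^a|f^a\rangle=\kappa .
$$

Let $p(l,a|i)$ be the joint probability of decision $l$ and record $a$. Call $i\le k$ *live* in $a$ if $p(i,a|i)>\frac d{d+1}\|m_i^a\|^2$.

Under the hypotheses $i\le k$ the remaining input is vacuum, so the rest of the receiver acts as a single measurement on $\mathbb C^d$. The measurement operator of a live index has trace greater than $d/(d+1)$, and all the traces sum to $d$. Hence at most $d$ indices are live in each record. The weights $q_i=\sum_{a:\,i\text{ live}}\|f^a\|^2$ therefore satisfy $\sum_{i\le k}q_i\le\min(k,d)$.

If $i$ is not live in $a$, then $\|m_i^a\|^2\le(d+1)\sum_{l\ne i}p(l,a|i)$. By Cauchy–Schwarz, such records contribute only $O(\kappa^2)$ to $\sum_a\langle m_i^a|f^a\rangle$.

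The remaining inputs under hypotheses $i$ and $j$ have inner product $\kappa$. For each record, the Bhattacharyya inequality gives

$$
\kappa|\langle m_i^a|f^a\rangle|\le\sum_l\sqrt{p(l,a|i)\,p(l,a|j)} .
$$

Sum this over the records in which $i$ is live, and apply Cauchy–Schwarz for each $l$. The terms with $l\notin\{i,j\}$ contribute $O(\kappa^4)$. We obtain

$$
\kappa^2-O(\kappa^3)\le\sqrt{p(i|j)}+\sqrt{q_i\,p(j|i)}\le\sqrt{(1+q_i)\big(p(i|j)+p(j|i)\big)} .
$$

By convexity of $1/(1+q)$,

$$
\sum_{i\le k}\big(p(i|j)+p(j|i)\big)\ge\kappa^4(1-O(\kappa))\,\frac{k^2}{k+\min(k,d)} .
$$

Summing over $k$ counts each error event once, and proves the bound. ∎

## VI. Conclusion

In the worst case, optimal sequential discrimination of $M$ pure states requires exactly $M-1$ levels of quantum memory, and standard modulation formats attain this worst case. Dolinar's counter and two-schedule feedback extend to any number of waveforms once the local oscillator is replaced by a controllable atom.

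Several questions remain. Part 3 of Theorem 3 does not settle any prescribed constellation, such as equiprobable quadrature amplitude modulation. We have bounded the size of the loss below $d^*$ only for PPM. The receiver of Theorem 2 assumes ideal detection and an arbitrary coupling matrix, and we have not studied noise or restricted couplings.

## Appendix A: Single-Mode Constellations

We prove parts 2 and 3 of Theorem 3 by applying Lemma 2 near the start of the pulse.

Rescaling the signal vectors multiplies (4) on both sides by a diagonal matrix, which preserves rank and positivity. We may therefore use unnormalized coherent vectors, for which a fraction $\tau$ of the pulse has Gram matrix $G_\tau=(e^{\tau\bar\alpha_i\alpha_k})$. The matrix $X$ keeps the form (2), with $G=G_1$. Put

$$
\mathcal L_\tau(D)=(X^\dagger DX)\oslash G_{1-\tau},\qquad\text{so that }\mathcal L_\tau(I)=G_\tau .
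$$

For $0\le m,n\le M-1$, define vectors $y_n$ and matrix coordinates $N[m,n]$ by

$$
(y_n)_k=\frac{\alpha_k^{M-1-n}}{\prod_{l\ne k}(\alpha_k-\alpha_l)},\qquad N[m,n]=y_m^\dagger Ny_n .
$$

By Lagrange interpolation, $\sum_k\alpha_k^r(y_n)_k$ is $0$ for $r<n$ and $1$ for $r=n$. Call $\sqrt{m!\,n!}\,\tau^{-(m+n)/2}N[m,n]$ the *normalized entries* of $N$. Expanding the exponential shows that the normalized entries of $G_\tau$ tend to those of the identity matrix as $\tau\to0$.

Suppose that $p_d=p_H$ for some $d\le M-2$. For each $\tau\in(0,1)$, one of the matrices $D_a$ of Lemma 2 has trace at least $1$. Rescale it to $I+\delta_\tau$, where $\delta_\tau$ is real, diagonal and traceless. Then $N_\tau=G_\tau+\mathcal L_\tau(\delta_\tau)$ has rank at most $d$, and $0\preceq N_\tau\preceq MG_\tau$. In particular,

$$
\mathcal L_\tau(\delta_\tau)[m,n]=O(\tau^{(m+n)/2}). \tag{10}
$$

### Phase-shift keying

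Write $\alpha_k=\sqrt E\,\omega^k$ with $\omega=e^{2\pi\mathrm i/M}$. Let $\mu_n$ be the sum of $E^l/l!$ over the integers $l\ge0$ with $l\equiv n\pmod M$. The matrix $G$ is circulant, so $X=G^{1/2}$ and

$$
X_{jk}=M^{-1/2}\sum_{n=0}^{M-1}\sqrt{\mu_n}\,\omega^{n(k-j)},\qquad (y_n)_k=\frac{E^{-n/2}\omega^{-nk}}M .
$$

Put $\hat\delta(r)=M^{-1}\sum_j\delta_{jj}\omega^{-rj}$. Expanding the entrywise reciprocal of $G_{1-\tau}$ gives

$$
\mathcal L_\tau(\delta)[m,n]=\hat\delta(n-m)\,c_{mn}(\tau),\qquad
c_{mn}(\tau)=E^{-\frac{m+n}2}\sum_{l\ge0}\frac{(-(1-\tau)E)^l}{l!}\sqrt{\mu_{m-l}\mu_{n-l}} .
$$

Assume that $c_{m,M-1}(0)\ne0$ for $0\le m\le M-2$. Then (10) yields $\hat\delta_\tau(r)=O(\tau^{M-1-r/2})$ for $1\le r\le M-1$. For $m<n\le M-2$, the normalized $(m,n)$ entry of $\mathcal L_\tau(\delta_\tau)$ is therefore $O(\tau^{M-1-n})=O(\tau)$. Its diagonal entries vanish because $\hat\delta_\tau(0)=0$. Hence the leading normalized $(M-1)\times(M-1)$ block of $N_\tau$ tends to the identity. This contradicts $d\le M-2$.

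It remains to check the assumption. Put $r=M-1-m$ and let $E\to0$. The terms with $l>m$ contribute $O(E^{M/2})$, so

$$
c_{m,M-1}(0)\longrightarrow\frac1{m!}\sum_{l=0}^m(-1)^l\binom ml\varphi(m-l),\qquad\varphi(x)=\prod_{q=1}^r(x+q)^{-1/2}.
$$

Each factor of $\varphi$ is the Laplace transform of a positive density on $(0,\infty)$. By convolution, $\varphi(x)=\int_0^\infty e^{-xv}\nu(v)\,dv$ with $\nu>0$. The limit equals $\frac1{m!}\int_0^\infty(e^{-v}-1)^m\nu(v)\,dv$, which is nonzero.

Thus $c_{m,M-1}(0)$ is real-analytic in $E>0$ and has no zeros near $E=0$. It has finitely many zeros in each bounded interval, which proves part 2. ∎

### Almost every constellation

Take $d=M-1-h$. The minimality of $h$ gives $d\ge1$, $2h-1\le M-1$ and $h-1<\sqrt{M/2}$.

*Step 1: a rank condition.* The leading normalized $(d+1)\times(d+1)$ block of $N_\tau$ is singular, while that of $G_\tau$ tends to the identity. Their difference is $O(\|\delta_\tau\|\tau^{-d})$. Hence $\|\delta_\tau\|\ge c\tau^d$ for some $c>0$ and all small $\tau$. By (10), any limit point $\delta$ of $\delta_\tau/\|\delta_\tau\|$ is a nonzero traceless matrix with

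$$
\mathcal L_0(\delta)[m,n]=0\qquad\text{whenever }m+n>2d .
$$

These coordinates also vanish for $\mathcal L_0(I)=J$.

Let $D_j$ be the diagonal projection onto the indices greater than $j$. The matrices $I,D_1,\dots,D_{M-1}$ form a basis of the diagonal matrices. Let $\mathcal A$ be the matrix with entries $\mathcal L_0(D_j)[m,n]$, whose columns are indexed by $j=1,\dots,M-1$ and whose rows are indexed by the pairs with $m+n>2d$. We have shown that $p_d=p_H$ forces the columns of $\mathcal A$ to be dependent.

*Step 2: reduction to one example.* By (2), $\mathcal A$ is real-analytic on the connected set of pairs $(\alpha,W)$ with $\operatorname{tr}W=1$. If it has full column rank at one point, it has full column rank outside a null set. The map $(\alpha,W)\mapsto(\alpha,\pi)$ is a smooth surjection between manifolds of equal dimension, so it maps null sets to null sets. It is therefore enough to find one such point.

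Take $W_{ii}\propto\epsilon^i$ and let $\epsilon\to0$. Since $X$ is bounded and $XW$ is Hermitian, the entries of $X$ below the diagonal tend to zero. Thus $X$ tends to the Cholesky factor of $G$. Consequently $X^\dagger D_jX$ tends to the Schur complement $\Sigma_j$, whose entries for $i,k>j$ are

$$
(\Sigma_j)_{ik}=\frac{\det G_{\{1,\dots,j,i\},\{1,\dots,j,k\}}}{\det G_{\{1,\dots,j\},\{1,\dots,j\}}},
$$

and whose other entries are zero. It suffices to prove full column rank in this limit.

Write $\gamma_i=\bar\alpha_i$, $q=M-1-m$ and $p=M-1-n$. The limiting entries of $\mathcal A$ are

$$
\sum_{i,k>j}\frac{(\Sigma_j)_{ik}\,e^{-\gamma_i\alpha_k}\,\gamma_i^q\alpha_k^p}{\prod_{l\ne i}(\gamma_i-\gamma_l)\prod_{l\ne k}(\alpha_k-\alpha_l)},\qquad p+q\le2h-1. \tag{11}
$$

With $G=(e^{\gamma_i\alpha_k})$, these are meromorphic functions of $(\alpha,\gamma)\in\mathbb C^{2M}$. A meromorphic function that vanishes on an open subset of $\{\gamma=\bar\alpha\}$ vanishes identically. We may therefore choose $\alpha$ and $\gamma$ independently.

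*Step 3: the example.* Take $\gamma_i=a_i$ and $\alpha_k=\lambda b_k$, where the $a_i$ are distinct reals, the $b_k$ are distinct reals, and $\lambda\to\infty$. We impose three conditions.

- $a_1$ is the largest of the $a_i$, and $b_1$ is the smallest of the $b_k$.
- The values $a_i$ and $b_i$ put the indices $2,\dots,M$ in the same order.
- In this order, each $j\ge2$ is either the lowest or the highest of $j,\dots,M$.

Fix $j$. Among $a_1,\dots,a_j$, let $a^*$ be the least value exceeding all $a_i$ with $i>j$. Among $b_1,\dots,b_j$, let $b_*$ be the greatest value below all $b_k$ with $k>j$.

By the rearrangement inequality, each minor of $G$ is asymptotic, up to sign, to the term that matches its $a$'s and $b$'s in increasing order. In the leading $j\times j$ minor, this matching pairs $a^*$ with $b_*$. Adding a row $i>j$ and a column $k>j$ replaces that pair by $(a_i,b_*)$ and $(a^*,b_k)$, and changes no other pair. Hence

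$$
(\Sigma_j)_{ik}\,e^{-\lambda a_ib_k}\sim\pm\exp\big(\lambda(a^*-a_i)(b_k-b_*)\big).
$$

Both factors in the exponent are positive. The sum (11) is therefore dominated by the single term at the point

$$
\xi_j=\Big(\min_{i>j}a_i,\ \max_{k>j}b_k\Big).
$$

After its rows and columns are rescaled, the matrix (11) converges to the matrix of values, at $\xi_1,\dots,\xi_{M-1}$, of the monomials of total degree at most $2h-1$.

Passing from $\xi_j$ to $\xi_{j+1}$ replaces exactly one coordinate by a new variable. The third condition lets us choose which coordinate.

Now consider the grid $\{(u,v)\in\mathbb Z_{\ge0}^2:u+v\le2h-1\}$, which has $h(2h+1)\ge M-1$ points. Polynomials of total degree at most $2h-1$ interpolate arbitrary values on it, as the triangular basis $\binom xu\binom yv$ shows. Its points can be listed so that consecutive points differ in one coordinate: go row by row, from the shortest row to the longest. We use the pattern of coordinate changes of the first $M-1$ points in this list.

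Some maximal minor of the limiting matrix is then a nonzero polynomial in $(a,b)$, because it is nonzero when the $\xi_j$ are specialized to these grid points. It is therefore nonzero somewhere in the nonempty open set defined by the three conditions. This proves part 3. ∎

## Appendix B: Parallel Orthogonal Signals

We prove part 4 of Theorem 3. The total Gram matrix is that of PPM, so (9) holds, and $E\le E_M$ is equivalent to $\rho^2\le M$. At a given time, the remaining input has Gram matrix $Q_c=(1-c)I+cJ$, where $c$ increases from $e^{-E}$ to $1$.

*Two levels suffice when $\rho^2\le M$.* For $x\ge0$, put $Z=X(I+xe_je_j^\dagger)X/b^2$ and $g=2\rho+M+x$. For distinct $k,l\ne j$,

$$
Z_{kl}=g,\quad Z_{kk}=g+\rho^2,\quad Z_{jk}=g+x\rho,\quad Z_{jj}=g+\rho^2+x\rho(\rho+2).
$$

Choose $x$ so that $c=g/(g+\rho^2)$. Then $x$ increases from $0$ to $\infty$ with time. All rows of $N_j(x)=b^2Z\oslash Q_c$ other than row $j$ coincide, so its rank is at most two. It is positive semidefinite, because the determinant of its block on the indices $j,k$ is a positive multiple of

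$$
g^2Z_{jj}-Z_{jk}^2Z_{kk}=x\rho^2(gM-x\rho^2)\ge0. \tag{12}
$$

At time zero, $N_j(0)=J$. For $x<x'$,

$$
I+xe_je_j^\dagger=\frac x{x'}(I+x'e_je_j^\dagger)+\frac{1-x/x'}{M+x'}\sum_l(I+x'e_le_l^\dagger).
$$

Thus $N_j(x)$, multiplied entrywise by the Gram matrix of the next interval, is a nonnegative combination of the $N_l(x')$. Lemma 1 implements this step with a two-level memory. In the last interval we similarly split $X(I+xe_je_j^\dagger)X$ into multiples of the matrices $Xe_le_l^\dagger X$, and decide $l$. The weighted diagonal matrices sum to $I$ over the records at every step, so the result is the Helstrom measurement.

*One level does not suffice when $\rho^2\le M$.* Suppose that (4) has rank one for some $D\ne0$ and some $c\in(e^{-E},1)$. Put $Z=XDX/b^2$ and $u_i=\sqrt{Z_{ii}}$. The entries of $Z$ are positive, so $Z_{ik}=cu_iu_k$ for $i\ne k$. For distinct $i,k,l$, we also have $Z_{ik}-Z_{il}=(u_k^2-u_l^2)/(\rho+2)$. Hence

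$$
u_k\ne u_l\quad\Longrightarrow\quad u_k+u_l=c(\rho+2)u_i\quad\text{for all }i\notin\{k,l\}.
$$

This excludes three distinct values among the $u_i$, and it excludes two values that both occur twice. So at least $M-1$ diagonal entries of $D$ are equal. They are nonzero, since otherwise $c=1$. Thus $D\propto I+xe_je_j^\dagger$ and $c=g/(g+\rho^2)$, which forces $x>0$. Then (12) is strict and the rank is two, a contradiction.

*All $M-1$ levels are needed when $\rho^2>M$.* Put $\eta=1-c$. The matrix (4) is congruent to

$$
D-\eta\,\Omega(D),\qquad \Omega(D)=X^{-1}\operatorname{diag}(XDX)X^{-1},
$$

where $\operatorname{diag}$ keeps only the diagonal. By (9), for distinct $j,k,l$ the entry $\Omega(e_je_j^\dagger)_{kl}$ is a fixed positive multiple of

$$
(\rho+1)^2+(M-1)-2(\rho+M)=\rho^2-M>0 .
$$

Suppose that $p_{M-2}=p_H$. By Lemma 2, along a sequence $\eta\to0$ there are diagonal matrices $D\succeq0$ of trace one, converging to some $D_0$, such that $D-\eta\Omega(D)$ is positive semidefinite with nullity at least two. Its block on the support of $D_0$ converges to a positive definite matrix. The Schur complement of that block is therefore positive semidefinite, with the same nullity.

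The off-diagonal entries of this Schur complement are $-\eta(\Omega(D_0)_{kl}+o(1))$, which are negative for small $\eta$. By the Perron–Frobenius theorem, its least eigenvalue is simple. This contradiction completes the proof. ∎

## Appendix C: A PPM Receiver with $d$ Levels

We prove the upper bound in Theorem 4. For $d=1$, conditional nulling has error asymptotic to $\frac{M-1}2e^{-2E}$ [11], which matches $S(M,0)$.

Let $r=d-1\ge1$. The receiver keeps a random set of at most $r$ past candidates, chosen by reservoir sampling [24]. The first $r$ indices are all kept. Afterwards, index $k+1$ is admitted with probability $r/(k+1)$, and it replaces a uniformly chosen member.

Put $q_k=\min(1,r/k)$ and $q_0=1$. After slot $k$, each $i\le k$ belongs to the current set $A$ with probability $q_k$. Given the history, each member survives the next step with probability $q_{k+1}/q_k$.

The record $a$ is the history of the set, and $w(a)$ denotes its probability under this sampling rule. The memory has an orthonormal basis consisting of $|*\rangle$ and the $|l\rangle$ with $l\in A$. Write the memory vectors as $\sqrt{w(a)}\,m_i$ for $i\le k$, and as $\sqrt{w(a)}\,f$ for the later hypotheses. With $q=q_k$ and $\kappa=e^{-E/2}$, we maintain

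$$
f=|*\rangle+\frac\kappa{\sqrt q}\sum_{l\in A}|l\rangle+O(\kappa^2),\qquad
m_i=\frac{\mathbf 1_{i\in A}}{\sqrt q}|i\rangle+O(\kappa^2),\qquad\langle *|m_i\rangle=0. \tag{13}
$$

Initially $A$ is empty and $f=|*\rangle$.

*Change of basis.* In slot $j=k+1$, let $|0\rangle$ be the vacuum and $|\phi\rangle$ the pulse. Put

$$
u_l=|l\rangle|0\rangle,\qquad g=\frac{f\otimes|\phi\rangle}{\|f\|},\qquad\epsilon=\frac{\kappa^2}{\sqrt q},\qquad\vartheta=\frac q{1+q}.
$$

All possible joint states lie in the span of $g$, $|*\rangle|0\rangle$ and the $u_l$, which has dimension at most $d+1$. By (13), $\langle u_l|g\rangle=\epsilon+O(\kappa^3)$.

Apply the Gram–Schmidt procedure to $g-(1-\vartheta)\epsilon\sum_lu_l$, followed by the $u_l$. This gives orthonormal vectors

$$
v_j=g-(1-\vartheta)\epsilon\sum_{l\in A}u_l+O(\kappa^3),\qquad v_l=u_l-\vartheta\epsilon g+O(\kappa^3),
$$

with the same span as $g$ and the $u_l$. Complete them to a basis of the joint space by a vector $v_*$. For $i,l\in A$, up to errors of order $\kappa^3$,

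$$
\langle v_l|u_i\rangle=\mathbf 1_{l=i},\qquad\langle v_j|u_l\rangle=\vartheta\epsilon,\qquad\langle v_l|g\rangle=(1-\vartheta)\epsilon. \tag{14}
$$

With a suitable phase for $v_*$, the coordinates of $f\otimes|0\rangle$ along $v_*$, $v_l$ and $v_j$ are $1$, $\kappa/\sqrt q$ and $\kappa$, respectively, up to $O(\kappa^2)$.

*Sampling.* Put $\sigma_j=q_{k+1}$, and $\sigma_l=q_{k+1}/q_k$ for $l\in A$. For each possible next set $B$, of conditional probability $w(B|a)$, use the Kraus operator

$$
K_B=\sqrt{w(B|a)}\,\Big(|*\rangle\langle v_*|+\sum_{l\in B}\sigma_l^{-1/2}|l\rangle\langle v_l|\Big).
$$

Since $\sigma_l$ is the conditional probability that $l\in B$, we have $\sum_BK_B^\dagger K_B=I$. The coordinates computed above show that (13) holds at stage $k+1$.

*Error probability.* At the end, measure the memory and decide on the label found. By (13), the outcome $*$ has probability zero.

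For $l\neq i$, follow the weight $\sum_aw(a)|\langle l|m_i\rangle|^2$, whose final value is $p(l|i)$. Sampling leaves it unchanged. It first arises in slot $\max(i,l)$, and by (14) each later change of basis alters it by $O(\kappa^5)$. For $i\le k$ and $j=k+1$, the index $i$ lies in $A$ with probability $q=q_k$. Hence, up to $O(\kappa^5)$,

$$
p(j|i)+p(i|j)=q\Big(\frac{\vartheta\epsilon}{\sqrt q}\Big)^2+q(1-\vartheta)^2\epsilon^2=\frac{\kappa^4}{1+q_k}.
$$

Summing over $i\le k$ and $k<M$ gives $\kappa^4S(M,d-1)+O(\kappa^5)$, which is $M$ times the error probability.

*Arbitrary partitions.* Refine the given partition so that it contains the slot boundaries. Within a slot, our instrument acts on a space spanned by at most $d+1$ vectors, each a product over the memory and the subintervals. Its Kraus operators have rank at most $d$. Theorem 1, applied to $d+1$ spanning states with the incoming memory included in the first system, implements it with $d$ levels. The bound therefore holds for every partition. ∎
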